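\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ASN}{\mathrm{ASN}}
\newcommand{\PICS}{\mathrm{PICS}}

\title{\textbf{A Short Proof that the Adaptive SPRT Makes a Finite Expected Number of Applications of the Less Effective Treatment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kundu, Jha and Bhandari introduced an adaptive Sequential Probability Ratio Test (SPRT), and stated an upper bound $N_2^*$ and a closed-form approximation $N_1^*$ for its expected number of inferior allocations. We prove the bound from one observation and Doob's inequality: on every sample path, the inferior count exceeds by at most one the last index at which a log-likelihood ratio has the wrong sign. Finiteness requires neither continuous distributions nor fourth moments. The closed form takes one line, and asymptotic efficiency follows by dominated convergence. Two corrections are necessary. The randomized first patient adds $1/2$ to the bound. Also, the error of $N_1^*$ is not always negligible: for nearby populations, the ratio of the true value to $N_1^*$ tends to $3/4+1/\pi=1.068\ldots$.
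\end{abstract}

\section{Introduction}

The SPRT of \citet{Wald1947} tells an experimenter when to stop. In a clinical trial one must also decide which treatment each patient receives, and two requirements arise:
\begin{itemize}
\item the expected number of patients on the inferior treatment should stay bounded, however long the trial runs;
\item the average sample number (ASN) should be asymptotically that of the SPRT.
\end{itemize}

The first requirement depends on prior information about the two populations; see \citet{BPR2013} for the corresponding bandit problem. For two known densities in unknown order, \citet{KJB2025}, KJB henceforth, proposed an allocation rule called Method $\mathcal M$. Their main result is that its expected number of inferior allocations has a finite limit, which is at most $N_2^*$ (their Lemma 3.1) and approximately $N_1^*$ (their Theorem 3.2). Efficiency is deduced from this (their Theorem 3.3).

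Their argument treats the adaptively collected samples as i.i.d., bounds the sum of the misallocation probabilities by a series of fixed-sample tail probabilities, applies an Edgeworth expansion, and passes to an integral. The later paper of \citet{KJB2026} uses the same series for a threshold version of the rule. The series bound, however, does not hold (Remark \ref{rem:gap}), and we know of no complete proof of the bound $N_2^*$.

The present paper avoids step-by-step probabilities altogether. We compare the inferior count with two last exit times that do not depend on the allocation rule, so no distribution at a random sample size is needed. The tools are old. Last exit times appear in the sequential design theory of \citet{Chernoff1959}. Closest to our use, \citet{KJB2024} employed them to bound the smaller of the two sample sizes under the rule that follows the larger sample mean. The use of reverse martingales to make Markov's inequality uniform in time is presented by \citet{RM2023}. What we add is that Method $\mathcal M$ admits such a comparison for the inferior count itself, and that it yields exactly the constant $N_2^*$.

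One part of the original statement cannot be proved as written. KJB give no error bound for $N_1^*$, and they take ``approximately'' to mean that the absolute difference is negligible. In that sense the assertion is false in general (Section \ref{sec:ex}). We prove their evaluation of the normal series with an explicit error, and we determine the true relative error for nearby populations.

Section \ref{sec:prelim} recalls the procedure. Section \ref{sec:bound} contains the whole proof of finiteness and of the upper bound. Sections \ref{sec:closed}--\ref{sec:ex} treat the closed form, the stopping rule and examples, and Section \ref{sec:concl} concludes. Throughout, $G$ and $G'$ are independent standard normal variables with distribution function $\Phi$, and $x^+=\max\{x,0\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Adaptive Sequential Procedure}

Let $f_0$ and $f_1$ be densities of distinct, mutually absolutely continuous distributions, with $f_0$ the better one. Two independent i.i.d.\ streams $\X=(X_1,X_2,\ldots)$ and $\Y=(Y_1,Y_2,\ldots)$ have densities $(f_0,f_1)$ under $H_0$ and $(f_1,f_0)$ under $H_1$. The procedure is symmetric in the streams, so we work under $H_0$. Put
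\[
S_m=\sum_{k=1}^m\log\frac{f_0(X_k)}{f_1(X_k)},\qquad
T_m=\sum_{k=1}^m\log\frac{f_0(Y_k)}{f_1(Y_k)},\qquad S_0=T_0=0 .
\]
These random walks are defined for all $m$, whether or not the observations are ever used. As in KJB, their steps have means $\eta_x>0>\eta_y$ and finite variances $\sigma_x^2,\sigma_y^2$.

\subsection{Method $\mathcal M$}

After $n$ draws the \emph{state} is $(i,j)=(N_{0,n},N_{1,n})$, the numbers of observations taken from $\X$ and $\Y$. The \emph{leader} is the stream with the larger count, a fair coin deciding ties. The \emph{score} $\Lambda_n$ is $S_i$ if $\X$ leads and $T_j$ if $\Y$ leads. The next observation comes
\begin{enumerate}
\item[(i)] from the leader, if $\Lambda_n>0$;
\item[(ii)] from the other stream, if $\Lambda_n<0$;
\item[(iii)] from a stream chosen by a fair coin, if $\Lambda_n=0$.
\end{enumerate}
Case (iii) includes the first draw. No state is visited twice, so we may toss the coins for every state in advance, independently of the streams.

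\section{Main Result}

\noindent\textit{Notation.} Let $N=\lim_n N_{1,n}$ be the total number of inferior allocations when sampling never stops. By monotone convergence $\E(N_{1,n})$ increases to $\E(N)$. Write
\[
v_x=\frac{\sigma_x^2}{\eta_x^2},\qquad v_y=\frac{\sigma_y^2}{\eta_y^2},\qquad
N_1^*=\frac{v_x+v_y}{2},\qquad \rho=\int\sqrt{f_0f_1}<1 .
\]
When the steps of the two walks have finite fourth central moments $\mu_4^{(X)},\mu_4^{(Y)}$, put
\[
N_2^*=\frac{\pi^2}{2}\,(v_x^2+v_y^2)+\zeta(3)\left[\frac{(\mu_4^{(X)}-3\sigma_x^4)^+}{\eta_x^4}+\frac{(\mu_4^{(Y)}-3\sigma_y^4)^+}{\eta_y^4}\right].
\]
Finally, define the last exit times
\[
L_x=\sup\{m\ge0:S_m\le0\},\qquad L_y=\sup\{m\ge0:T_m\ge0\},
\]
which are almost surely finite by the strong law.

\subsection{An upper bound for the expected number of inferior allocations}\label{sec:bound}

\begin{lemma}[Pathwise comparison]\label{lem:path}
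We have $N\le1+\max\{L_x,L_y\}$, and $\E(N)\le\frac12+\E(L_x)+\E(L_y)$.
\end{lemma}

\begin{proof}
Suppose $\Y$ is sampled in state $(i,j)$, and let $m=\max\{i,j\}$. Then either $\X$ leads and $S_m\le0$, or $\Y$ leads and $T_m\ge0$. Hence $j\le m\le\max\{L_x,L_y\}$, which proves the first claim.

In particular $N\le1+L_x+L_y$. For the second claim it suffices to show that, given the streams, equality has probability at most $\frac12$. Equality forces $L_x=0$ or $L_y=0$. If $L_x=0$, it requires the first draw to be from $\Y$, since otherwise $N=0$. If $L_y=0<L_x$, it requires $\Y$ to be sampled in a state with $j=m=L_x$. There $T_m<0$, so $\X$ must lead. Thus the state is $(L_x,L_x)$, and its tie-breaking coin must choose $\X$.
\end{proof}

\begin{theorem}[Finiteness and explicit upper bound]\label{thm:bound}
Under Method $\mathcal M$,
\[
\lim_{n\to\infty}\E(N_{1,n})=\E(N)\le\frac12+\frac{2\rho}{1-\rho}<\infty .
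\]
If the fourth moments are finite, then also $\E(N)\le\frac12+N_2^*$.
\end{theorem}

\begin{proof}
Fix $m\ge1$ and a convex function $\varphi\ge0$ with $\varphi\ge1$ on $(-\infty,0]$. The sample means $S_k/k$ form a reverse martingale, so $\varphi(mS_k/k)$, $k\ge m$, is a reverse submartingale whenever $\E\varphi(S_m)<\infty$. Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
\PP(L_x\ge m)\le\PP\big(\varphi(mS_k/k)\ge1\text{ for some }k\ge m\big)\le\E\varphi(S_m).
\end{equation}
Take $\varphi(s)=e^{-s/2}$, and then $\varphi(s)=(1-s/(m\eta_x))^4$. Since $\E e^{-S_m/2}=\rho^m$ and $\E(S_m-m\eta_x)^4=m\mu_4^{(X)}+3m(m-1)\sigma_x^4$, we get
\begin{equation}\label{eq:tail}
\PP(L_x\ge m)\le\rho^m,\qquad
\PP(L_x\ge m)\le\frac{3v_x^2}{m^2}+\frac{(\mu_4^{(X)}-3\sigma_x^4)^+}{\eta_x^4\,m^3}.
\end{equation}
The walk $-T$ gives the corresponding bounds for $L_y$. Sum over $m\ge1$ and apply Lemma \ref{lem:path}.
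\end{proof}

\begin{Remark}[The first patient]
The first draw contributes exactly $\frac12$ to $\E(N)$. So $N_2^*$ bounds the expected number of inferior allocations from the second draw onwards, which are the allocations that KJB sum over. If the first patient is counted, the term $\frac12$ cannot always be omitted, because $N_2^*$ can be arbitrarily small (Section \ref{sec:ex}). It can be omitted when $N_1^*\ge1$, as in all their numerical examples. Indeed, $v_x$ or $v_y$ is then at least $1$, so the corresponding fourth-moment bound in \eqref{eq:tail} is at least $3$ for $m=1$, and may be replaced by $1$.
\end{Remark}

\begin{Remark}
The proof also gives $\PP(N>m)\le2\rho^m$, so every moment of $N$ is finite. It applies without change to discrete responses, including the Poisson case that KJB leave to simulation.
\end{Remark}

\subsection{Normal approximation and the closed form $N_1^*$}\label{sec:closed}

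KJB obtain $N_1^*$ as an approximate value of the series
\[
A=\sum_{m=1}^\infty\Phi\big(-\sqrt{m/v_x}\big)+\sum_{m=1}^\infty\Phi\big(-\sqrt{m/v_y}\big).
\]
Part (i) below is that evaluation. Part (ii) compares $N_1^*$ with $\E(N)$ itself when the populations are close, which is when a normal approximation is appropriate.

\begin{theorem}[Closed-form approximation]\label{thm:closed}\leavevmode
\begin{enumerate}
\item[(i)] For every pair $(f_0,f_1)$, we have $N_1^*-1\le A\le N_1^*$.
\item[(ii)] Consider a sequence of pairs along which $v_x\to\infty$, $v_y/v_x\to1$, and the kurtoses $\mu_4^{(X)}/\sigma_x^4$ and $\mu_4^{(Y)}/\sigma_y^4$ stay bounded. Then
\[
\frac{\E(N)}{N_1^*}\to\frac34+\frac1\pi=1.068\ldots .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For $v>0$,
\[
2\sum_{m\ge1}\Phi\big(-\sqrt{m/v}\big)=\sum_{m\ge1}\PP(vG^2\ge m)=\E\lfloor vG^2\rfloor\in[v-1,v].\qedhere
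\]
\end{proof}

\subsubsection{Accuracy of the approximation}

The chi-square limit of a last exit time, which appears below, goes back to \citet{RSW1968}. See also \citet{HF1992} for Brownian limits of such times.

\begin{proof}[Proof of (ii)]
We first sharpen Lemma \ref{lem:path} in both directions.
\begin{enumerate}
\item[(a)] \emph{If $m>L_x$ and $T_m<0$, then $N\le m$.} In a state $(i,m)$, either $\Y$ leads with a negative score, or $\X$ leads with $i\ge m$ and a positive score. In both cases $\X$ is sampled.
\item[(b)] \emph{If $S_i<0$, then $T_j\le0$ for some $j$ with $i\le j\le N$.} As $N<\infty$, the stream $\X$ is sampled in some state $(i,j)$. It cannot be the leader there, so $j\ge i$ and $T_j\le0$.
\end{enumerate}

Put $v=N_1^*$. Bounded kurtosis gives Lyapunov's condition, so by the functional central limit theorem
\[
\left(\frac{S_{\lfloor vt\rfloor}}{v\eta_x},\ \frac{T_{\lfloor vt\rfloor}}{v|\eta_y|}\right)
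\quad\text{converges in law to}\quad
\big(s(t),u(t)\big)=(B_t+t,\ B'_t-t),
\]
where $B,B'$ are independent standard Brownian motions. By Skorokhod's representation we may assume that, almost surely, the convergence is uniform on bounded intervals. Moreover, \eqref{eq:tail} gives a constant $C$, the same along the sequence, such that
\begin{equation}\label{eq:ui}
\PP\big(\max\{L_x,L_y\}\ge vR\big)\le C/R^2\qquad(R>0).
\end{equation}

Let $\lambda$ be the last zero of $s$, and let $\kappa=\inf\{t\ge\lambda:u(t)\le0\}$. Then $1/\lambda$ is the first time that the Brownian motion $tB_{1/t}$ hits $-1$. By the reflection principle, $\lambda$ has the law of $G^2$. Brownian motion crosses a level immediately after hitting it, and $\lambda$ is independent of $u$. Hence, almost surely, $s$ is negative at times arbitrarily shortly before $\lambda$, $u$ is negative at times arbitrarily shortly after $\kappa$, and $u(\lambda)\ne0$.

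Fix $\varepsilon,R>0$. Choose $t_1\in(\kappa,\kappa+\varepsilon)$ with $u(t_1)<0$. For large $v$ we have $T_{\lfloor vt_1\rfloor}<0$, and $S_m>0$ whenever $\lfloor vt_1\rfloor\le m\le vR$. So (a) gives $N\le v(\kappa+\varepsilon)$ unless $L_x>vR$.

Next choose $t_0\in(\lambda-\varepsilon,\lambda)$ with $s(t_0)<0$ and $u>0$ on $[t_0,\kappa-\varepsilon]$. This interval is empty if $u(\lambda)<0$, and otherwise it suffices to take $t_0$ close to $\lambda$. For large $v$ we have $S_{\lfloor vt_0\rfloor}<0$, and $T_j>0$ whenever $\lfloor vt_0\rfloor\le j\le v(\kappa-\varepsilon)$. So (b) gives $N\ge v(\kappa-\varepsilon)$.

Letting $R\to\infty$ in \eqref{eq:ui}, we conclude that $N/v\to\kappa$ in probability. By \eqref{eq:ui} and Lemma \ref{lem:path}, $N/v$ is uniformly integrable, so $\E(N)/v\to\E(\kappa)$.

The process $u$ takes mean time $x$ to descend a distance $x$, and $(\lambda,u(\lambda))$ has the law of $(G^2,|G|G'-G^2)$. In polar coordinates,
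\[
\E(\kappa)=\E(G^2)+\E\big(|G|G'-G^2\big)^+
=1+\frac2\pi\int_{\pi/4}^{\pi/2}\cos\theta\,(\sin\theta-\cos\theta)\,d\theta
=\frac34+\frac1\pi .\qedhere
\]
\end{proof}

\begin{Remark}[A comparison for every pair]\label{rem:all}
For a random walk $R_m$ started at $0$, with step mean $-\mu<0$ and step variance $\sigma^2$, the identity of \citet{Spitzer1956} and the inequality of \citet{Kingman1962} state that
\[
\sum_{m\ge1}\frac{\E(R_m^+)}{m}=\E\Big(\sup_{m\ge0}R_m\Big)\le\frac{\sigma^2}{2\mu}.
\]
Apply this to $R_m=m\eta_x/2-S_m$, and take $\varphi(s)=(1-2s/(m\eta_x))^+$ in \eqref{eq:doob}. This gives $\E(L_x)\le2v_x$, and likewise $\E(L_y)\le2v_y$. Hence $\E(N)\le\frac12+4N_1^*$ for every pair.
\end{Remark}

\subsection{Stopping Rule}

Given boundaries $b<0<a$, the adaptive SPRT stops at
\[
\tau=\min\{n:\Lambda_n\ge|b|\ \text{or}\ \Lambda_n\le-a\}.
\]
It selects the leader as the better population in the first case, and the other stream in the second. This is the selection rule in Remark 8 of KJB. Let $\ASN_A=\E(\tau)$, and let $\PICS$ be the probability of incorrect selection. By symmetry, both are the same under $H_0$ and $H_1$. Let $\ASN_{K_0}$ be the ASN of the classical SPRT on the better stream alone, that is, with $S_n$ in place of $\Lambda_n$.

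\begin{theorem}[Asymptotic efficiency]
We have $\PICS\le e^{-a}+e^{b}$, and $\ASN_A/\ASN_{K_0}\to1$ as $a,|b|\to\infty$. If $a=|b|$, the ratio also tends to $1$ when the two tests are matched by error probability rather than by boundaries.
\end{theorem}

\begin{proof}
An incorrect selection requires $S_m\le-a$ or $T_m\ge|b|$ for some $m$. Doob's inequality for the mean-one martingales $e^{-S_m}$ and $e^{T_m}$ gives the first claim.

For $n>2N$ the leader is $\X$, so $\Lambda_n/n\to\eta_x$ almost surely. Hence $\tau/|b|\to1/\eta_x$ almost surely. Choose $c>0$ with $\rho e^{c/2}<1$, and let $L'=\sup\{m:S_m\le cm\}$. Inequality \eqref{eq:doob} for the walk $S_m-cm$ gives $\PP(L'\ge m)\le(\rho e^{c/2})^m$, so $\E(L')<\infty$. The test has stopped by the time the count of $\X$ exceeds $\max\{N,L',|b|/c\}$. Therefore
\[
\tau\le|b|/c+1+L'+2N,
\]
and dominated convergence gives $\ASN_A/|b|\to1/\eta_x$. The same argument with $N=0$ gives $\ASN_{K_0}/|b|\to1/\eta_x$.

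Now let $a=|b|$. The log-likelihood ratio of $H_0$ to $H_1$ at stopping is $D=S_{N_{0,\tau}}-T_{N_{1,\tau}}$, and $D/|b|\to1$ almost surely. By Wald's likelihood ratio identity, for each $\varepsilon>0$ and all large $|b|$,
\[
2e^{-|b|}\ge\PICS=\E\big(e^{-D};\ \X\text{ is selected}\big)\ge\tfrac12e^{-(1+\varepsilon)|b|}.
\]
Thus $\eta_x\ASN_A/\log(1/\PICS)\to1$. The same estimates with $T$ omitted give $\eta_x\ASN_{K_0}/\log(1/\beta)\to1$, where $\beta$ is the Type-II error probability of the classical test. Setting $\beta=\PICS$ proves the last claim.
\end{proof}

\subsection{Examples}\label{sec:ex}

Let $f_0$ and $f_1$ be normal with unit variance and means a distance $\delta$ apart. Both kurtoses equal $3$, and
\[
v_x=v_y=N_1^*=\frac4{\delta^2},\qquad N_2^*=\frac{16\pi^2}{\delta^4},\qquad\rho=e^{-\delta^2/8}.
\]
By Theorem \ref{thm:closed}(ii), $\E(N)$ exceeds $N_1^*$ by about $6.8\%$ as $\delta\to0$. So $N_1^*$ is a useful guide here, although $\E(N)-N_1^*\to\infty$.

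\begin{Remark}\label{rem:gap}
In this example the series in display (2) of KJB equals $A$ exactly, and $A\le N_1^*$. It therefore fails to bound the expected number of inferior allocations for small $\delta$, with or without the first patient. The series charges one allocation to each event $\{S_i<0\}$. In fact, while $\X$ leads with a negative score, that score stays unchanged, and $\Y$ is sampled repeatedly until it catches up.
\end{Remark}

Without further conditions, even the relative error of $N_1^*$ is uncontrolled. Take $f_0=\mathrm N(0,1)$ and $f_1=(1-\varepsilon)\mathrm N(1,1)+\varepsilon\,\mathrm N(1/\varepsilon,1)$, and let $\varepsilon\to0$. Then $\rho\to e^{-1/8}$, so Theorem \ref{thm:bound} gives $\E(N)\le16$ for small $\varepsilon$. On the other hand, $h=\log(f_1/f_0)$ satisfies
\[
\max\Big\{\log(1-\varepsilon)+y-\frac12,\ \log\varepsilon+\frac y\varepsilon-\frac1{2\varepsilon^2}\Big\}\le h(y)\le\frac{y^2}2 .
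\]
Hence $h(1+G)$ is bounded in $L^2$, and $2\varepsilon^2h(1/\varepsilon+G)\to1$ in $L^2$. It follows that $2\varepsilon|\eta_y|\to1$ and $4\varepsilon^3\sigma_y^2\to1$, so $N_1^*\ge v_y/2\to\infty$. These densities are smooth and the log-likelihood ratios have all moments, as KJB assume. Thus the upper bound of Remark \ref{rem:all} has no matching lower bound.

\section{Concluding Remarks}\label{sec:concl}

Method $\mathcal M$ consults only the longer sample. Once that sample has passed the last wrong sign of both walks, the rule makes no further mistakes. This fact and Doob's inequality give finiteness and the explicit bound, and efficiency follows from the strong law. The closed form $N_1^*$ is accurate to about seven per cent for nearby populations, but can be far too large in general. Lemma \ref{lem:path} uses only the signs of the two walks, so it applies equally to the threshold rule of \citet{KJB2026}, after allowing for their initial observation from each population. It would be interesting to find a comparison of the same kind for more than two treatments.

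\begin{thebibliography}{99}

\bibitem[Bubeck et~al.(2013)]{BPR2013}
Bubeck, S., Perchet, V., and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. In \emph{Proceedings of the 26th Conference on Learning Theory}. arXiv:1302.1611.

\bibitem[Chernoff(1959)]{Chernoff1959}
Chernoff, H. (1959). Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30:755--770.

\bibitem[Hjort and Fenstad(1992)]{HF1992}
Hjort, N.~L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. \emph{Annals of Statistics}, 20:469--489.

\bibitem[Kingman(1962)]{Kingman1962}
Kingman, J.~F.~C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324.

\bibitem[Kundu et~al.(2024)]{KJB2024}
Kundu, S., Jha, J., and Bhandari, S.~K. (2024). To study properties of a known procedure in adaptive sequential sampling design. arXiv:2412.17791.

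\bibitem[Kundu et~al.(2025)]{KJB2025}
Kundu, S., Jha, J., and Bhandari, S.~K. (2025). Adjusting SPRT for an asymptotically efficient procedure with finite number of applications of less effective treatment. arXiv:2511.20061.

\bibitem[Kundu et~al.(2026)]{KJB2026}
Kundu, S., Jha, J., and Bhandari, S.~K. (2026). Some results on adaptive sequential testing rule on composite hypotheses. arXiv:2612.41808.

\bibitem[Ramdas and Manole(2023)]{RM2023}
Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

\bibitem[Robbins et~al.(1968)]{RSW1968}
Robbins, H., Siegmund, D., and Wendel, J. (1968). The limiting distribution of the last time $s_n\ge n\epsilon$. \emph{Proceedings of the National Academy of Sciences}, 61:1228--1230.

\bibitem[Spitzer(1956)]{Spitzer1956}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82:323--339.

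\bibitem[Wald(1947)]{Wald1947}
Wald, A. (1947). \emph{Sequential Analysis}. Wiley, New York.

\end{thebibliography}

\end{document}
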